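\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Regret Bound for\\ Relative Upper Confidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the finite-time regret bound of Zoghi, Whiteson, Munos and de Rijke for their dueling bandit algorithm, Relative Upper Confidence Bound. The only probabilistic step is one union bound, which shows that the best arm is eventually never underestimated. The rest is deterministic and requires no accuracy from any other estimate. We obtain the full theorem, for all time steps and every $\alpha>\frac12$, with $K$ in place of $K^2$ in the additive constant.
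\end{abstract}

\section{Introduction}

In this paper, we revisit the analysis of Relative Upper Confidence Bound (RUCB) \cite{rucb}, an algorithm for the \emph{$K$-armed dueling bandit problem} \cite{yue}, in which a learner sees only the outcomes of noisy comparisons between arms. The main result about RUCB \cite[Theorem 2]{rucb} says that, with high probability and for all $t$ at once, each suboptimal pair is compared $\mathcal O(\log t)$ times and the regret is $\mathcal O(\log t)$, with explicit constants.

Most of the original proof goes into showing that every pairwise probability eventually stays inside a two-sided confidence interval. Much less is needed. As long as the $K-1$ upper bounds belonging to the best arm are valid, RUCB selects a suboptimal pair only if both upper bounds of that pair are at least $\frac12$ and one of them exceeds $\frac12$ by a fixed gap. The two empirical win rates of a pair sum to one, however inaccurate they are. The excess must therefore come from the exploration bonus, so the pair cannot have been compared often.

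Our contributions are:
\begin{itemize}
\item A complete proof from two short lemmas, whose only probabilistic tool is Hoeffding's inequality.
\item A smaller additive constant, which results from controlling only the best arm.
\item A finite bound for pairs containing the best arm, and a parity argument that accounts for the last comparison of each pair. Both points need attention in \cite{rucb}, as Section \ref{sec:related} explains.
\end{itemize}

\section{Problem Setting}

There are $K\ge2$ arms $a_1,\dots,a_K$. At each time step the learner compares two arms, possibly equal. Arm $a_i$ beats $a_j$ with probability $p_{ij}=1-p_{ji}$, independently of the past. The only assumption is that $a_1$ is a \emph{Condorcet winner}: the gap $\Delta_j:=p_{1j}-\frac12$ is positive for every $j>1$. Note that $\Delta_1=0$.

Comparing $a_i$ with $a_j$ costs $\Delta_{ij}:=(\Delta_i+\Delta_j)/2$, which is at most $\Delta^*:=\max_j\Delta_j$. The \emph{cumulative regret} $R_t$ is the total cost of the first $t$ steps, and $N_{ij}(t)$ counts those of the first $t$ steps that compare $a_i$ and $a_j$, in either order. We set $D_{ii}:=0$ and, for $i\ne j$,
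\[
g_{ij}:=\min\bigl\{\Delta_k : k\in\{i,j\},\ k\neq1\bigr\}\in\bigl(0,\tfrac12\bigr],
\qquad
D_{ij}:=\frac{4\alpha}{g_{ij}^2},
\]
where $\alpha>\frac12$ is the parameter of the algorithm.

\section{Related Work}
\label{sec:related}

In this section, we compare our argument with earlier ones and say what it takes from them.

The closest work is the original analysis \cite{rucb}. Its Lemma 1 treats both tails for all $\binom K2$ pairs. The proof introduces the random times at which each pair is compared, reduces to those times by monotonicity, and splits the failure event into three parts. We need none of these steps. We do keep three ideas from \cite{rucb}: taking the union bound over sample sizes, reading a lower bound on the bonus off the selection rule, and integrating the tail to bound the expected regret.

Our statement also settles two details. First, \cite{rucb} defines $D_{ij}=4\alpha/\min\{\Delta_i^2,\Delta_j^2\}$. This agrees with our definition for $i,j>1$, but read literally it is infinite for pairs containing $a_1$. We prove the theorem with the finite value $D_{1j}=4\alpha/\Delta_j^2$. Second, Equation (3) of \cite{rucb} evaluates the bonus at the last comparison of a pair using $N_{ij}(t)$ samples, although only $N_{ij}(t)-1$ were available when the pair was selected. That argument thus gives $D_{ij}\ln t+1$ comparisons. We show that the stated bound, without the extra one, is nevertheless correct.

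The all-pairs confidence event recurs in later analyses of related algorithms. Du et al.\ \cite{du} invoke the original lemma, and Yi et al.\ \cite{yi} prove a version for delayed feedback, again by a three-part split. Saha and Gopalan \cite{sg19} use an all-pairs version with threshold $\bigl(2\alpha K^2/((2\alpha-1)\delta)\bigr)^{1/(2\alpha-1)}$. The factor $2\alpha/(2\alpha-1)$ in our Lemma \ref{lem:tail} and the finite value of $D_{1j}$ both already appear in their work.

Our use of the best arm also has precedents. Wu and Liu \cite[Lemma 4]{dts} bound the probability that one of the winner's upper bounds fails at a fixed time, as one ingredient of their analysis of Double Thompson Sampling. For ordinary bandits, splitting a run at a random time after which the best arm's index is large enough is a known device \cite[Chapter 10]{ls}. What we add is a proof of the whole RUCB theorem from this single event, together with the parity step, which we have not seen elsewhere.

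Finally, better dependence on $K$ is known for other algorithms. The proceedings version of \cite{rucb} refines the choice of the first arm and obtains $\mathcal O(K\log t)$ regret \cite{rucb14}; we do not reprove that later result. Saha and Gaillard \cite{sg22} give simple analyses of an elimination method and of a reduction to ordinary bandits, the latter with order-optimal expected regret. These results do not bound the regret of the algorithm considered here.

\section{Method}

We now recall RUCB \cite[Algorithm 1]{rucb}, which builds on UCB \cite{auer}. Suppose that $i\ne j$ and that, before step $t$, arm $a_i$ has won $w$ of its $n$ comparisons with $a_j$. Define
\[
u_{ij}(t):=\frac wn+\sqrt{\frac{\alpha\ln t}{n}},
\]
with $u_{ij}(t):=2$ if $n=0$, and let $u_{ii}(t):=\frac12$. Step $t$ has three stages:
\begin{enumerate}
\item[(1)] Choose any $c$ such that $u_{cj}(t)\ge\frac12$ for every $j$. When there is none, choose $c$ at random.
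\item[(2)] Choose $d$ to maximize $u_{dc}(t)$.
\item[(3)] Compare $a_c$ with $a_d$ and record the outcome.
\end{enumerate}
Our results hold however the choices left open in stages (1) and (2) are made.

\section{Theoretical Results}

In this section, we prove one probabilistic lemma and one deterministic lemma. We combine them into the high-probability bound of Theorem \ref{thm:main}, and then derive the expected regret bound of Theorem \ref{thm:exp}.

Call step $t$ \emph{good} if $u_{1j}(t)\ge p_{1j}$ for all $j>1$, and \emph{bad} otherwise. Let $\tau$ be the supremum of the bad steps, with $\tau:=0$ if there are none. We use Hoeffding's inequality \cite{hoeffding} in the following form: for $\varepsilon\ge0$, the mean of $n$ independent Bernoulli$(p)$ variables is at most $p-\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$.

\begin{lemma}\label{lem:tail}
For every real $x>0$,
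\[
P(\tau>x)\le (K-1)\,\frac{2\alpha}{2\alpha-1}\,x^{1-2\alpha}.
\]
\end{lemma}

\begin{proof}
For each $j>1$, draw in advance the i.i.d.\ sequence of outcomes of the comparisons between $a_1$ and $a_j$. Let $\mu_{j,n}$ be the fraction of the first $n$ that $a_1$ wins. If some step $t>x$ is bad, then for some $j>1$ and $1\le n<t$,
\[
p_{1j}-\mu_{j,n}>\sqrt{\frac{\alpha\ln t}{n}}\ge\sqrt{\frac{\alpha\ln\max\{n,x\}}{n}}.
\]
The inequality between the outer terms does not involve $t$. For fixed $j$ and $n$, it has probability at most $\max\{n,x\}^{-2\alpha}$ by Hoeffding's inequality. Now sum over $j$ and $n$, using
\[
\sum_{n\ge1}\max\{n,x\}^{-2\alpha}\le\int_0^\infty\max\{y,x\}^{-2\alpha}\,dy=\frac{2\alpha}{2\alpha-1}\,x^{1-2\alpha}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
At a good step, no arm other than $a_1$ is compared with itself. If $i\ne j$, $n\ge3$, and comparisons number $n-2$ and $n$ between $a_i$ and $a_j$ both occur at good steps no later than $t$, then $n\le D_{ij}\ln t$.
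\end{lemma}

\begin{proof}
Suppose a good step selects $(c,d)\ne(1,1)$. Arm $a_1$ is eligible in stage (1), so the random fallback is not used and $u_{cd}\ge\frac12$. Stage (2) gives $u_{dc}\ge u_{cc}=\frac12$. If $c=1$, then $u_{cd}\ge\frac12+\Delta_d$. If $c\ne1$, then $u_{dc}\ge u_{1c}\ge\frac12+\Delta_c$, which forces $d\ne c$. This proves the first claim and shows that
\begin{equation}\label{eq:select}
\min\{u_{cd},u_{dc}\}\ge\tfrac12,\qquad \max\{u_{cd},u_{dc}\}\ge\tfrac12+g_{cd}.
\end{equation}

Write $g:=g_{ij}$ and $B:=D_{ij}\ln t$. Let $Z_k$ be the absolute difference between the win counts of $a_i$ and $a_j$ in their first $k$ comparisons with each other. Suppose their comparison number $k+1$ occurs at a good step $s\le t$. For $k\ge1$, the two upper bounds in \eqref{eq:select} are
\[
\frac12\pm\frac{Z_k}{2k}+\sqrt{\frac{\alpha\ln s}{k}},
\qquad\text{where}\qquad
\sqrt{\frac{\alpha\ln s}{k}}\le\frac{g\sqrt{Bk}}{2k}\le\frac{g(B+k)}{4k}.
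\]
So \eqref{eq:select} gives $Z_k\le g(B+k)/2$ and $Z_k\ge 2kg-g(B+k)/2$, that is,
\begin{equation}\label{eq:window}
|Z_k-kg|\le g(B-k)/2.
\end{equation}
This also holds for $k=0$. Since $Z_k$ has the parity of $k$, the integer $Z_{n-1}-Z_{n-3}$ is even, and no even integer is closer than $0$ to $2g\in(0,1]$. Applying \eqref{eq:window} with $k=n-1$ and $k=n-3$, we get
\[
2g\le|Z_{n-1}-Z_{n-3}-2g|\le g(B-n+2).
\]
Hence $n\le B$.
\end{proof}

We can now prove the main result. It implies \cite[Theorem 2]{rucb}, where $C(\delta)$ has $K^2$ in place of $K$.

\begin{theorem}\label{thm:main}
Let $\alpha>\frac12$, $\delta>0$ and
\[
C(\delta):=\left(\frac{(4\alpha-1)K}{(2\alpha-1)\delta}\right)^{\frac1{2\alpha-1}}.
\]
With probability greater than $1-\delta$, RUCB satisfies, for all $t\ge1$ and all $(i,j)\ne(1,1)$ simultaneously,
\begin{align}
N_{ij}(t)&\le\max\bigl\{C(\delta),\,D_{ij}\ln t\bigr\},\label{eq:N}\\
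R_t&\le C(\delta)\Delta^*+\sum_{i>j}D_{ij}\Delta_{ij}\ln t.\label{eq:R}
\end{align}
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. Then $C:=C(\delta)>1$, which settles the case $t=1$. Put $\theta:=1-\frac1{4\alpha}$. Bernoulli's inequality gives $\theta^{2\alpha}\ge\frac12$, so $2\alpha\theta^{1-2\alpha}\le4\alpha\theta=4\alpha-1$. By Lemma \ref{lem:tail},
\[
P(\tau>\theta C)\le(K-1)\,\frac{4\alpha-1}{2\alpha-1}\,C^{1-2\alpha}=\frac{K-1}{K}\,\delta<\delta.
\]

Assume from now on that $\tau\le\theta C$ and $t\ge2$. By Lemma \ref{lem:count}, no suboptimal arm is compared with itself after step $\tau$, which gives \eqref{eq:N} for $i=j$.

For $i\ne j$, note that $D_{ij}\ln t\ge16\alpha\ln2>8\alpha>4$. Suppose that $n:=N_{ij}(t)$ exceeds $D_{ij}\ln t$. By Lemma \ref{lem:count}, comparison number $n-2$ of this pair must have occurred by step $\tau$. Therefore
\[
\theta n=n-\frac n{4\alpha}<n-2\le\tau\le\theta C,
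\]
so $n<C$. This proves \eqref{eq:N}.

In that same case, the pair is compared at most twice during $(\tau,t]$. Hence, in every case, it is compared at most $D_{ij}\ln t$ times during $(\tau,t]$, at a cost of $\Delta_{ij}$ each time. The steps up to $\tau$ cost at most $C\Delta^*$ in total, and \eqref{eq:R} follows.
\end{proof}

Next, we recover \cite[Theorem 3]{rucb}, again with $K$ in place of $K^2$.

\begin{theorem}\label{thm:exp}
For $\alpha>1$ and every $t\ge1$,
\[
\mathbb E[R_t]\le\Delta^*\left(\frac{(4\alpha-1)K}{2\alpha-1}\right)^{\frac1{2\alpha-1}}\frac{2\alpha-1}{2\alpha-2}
+\sum_{i>j}2\alpha\,\frac{\Delta_i+\Delta_j}{g_{ij}^2}\,\ln t.
\]
\end{theorem}

\begin{proof}
Let $X:=\bigl(R_t-\sum_{i>j}D_{ij}\Delta_{ij}\ln t\bigr)/\Delta^*$ and $L:=C(1)$. For $x\ge L$, the choice $\delta=(L/x)^{2\alpha-1}$ gives $C(\delta)=x$, so $P(X>x)\le(L/x)^{2\alpha-1}$ by Theorem \ref{thm:main}. Thus
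\[
\mathbb E[X]\le L+\int_L^\infty(L/x)^{2\alpha-1}\,dx=L\,\frac{2\alpha-1}{2\alpha-2}.\qedhere
\]
\end{proof}

\begin{remark}
The quantities $Z_k$ and $\theta$ serve only to remove the extra comparison discussed in Section \ref{sec:related}. If $D_{ij}\ln t+1$ is acceptable in place of $D_{ij}\ln t$, the argument ends one line after \eqref{eq:select}. For a pair with $k\ge1$ earlier comparisons, adding the two inequalities there gives $2\sqrt{\alpha\ln t/k}\ge g_{cd}$, that is, $k\le D_{cd}\ln t$. It remains only to apply Lemma \ref{lem:tail} with $x=C(\delta)$.
\end{remark}

\section{Conclusions}

This paper showed that the finite-time guarantees of RUCB follow from a tail bound on one random variable, the last step at which the Condorcet winner is underestimated. After that step, the selection rule limits the number of comparisons of every suboptimal pair, whatever their outcomes. A natural question is whether the analyses in \cite{du,sg19,yi} can be shortened in the same way.

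\end{document}
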